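\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\operatorname{Var}}

\title{Latent Space Consistency Implies Latent Arithmetic:\\ Dimension-Free Regeneration of Subpopulations\\ by the Wasserstein Autoencoder}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Wasserstein Autoencoder (WAE) is trained to match one latent law and to regenerate one input law. Its users expect more: adding a fixed vector to the code should produce a chosen part of the population. We derive such a guarantee from latent space consistency. Suppose that the encoder is Lipschitz and that the prior is a product of log-concave laws. Then every subpopulation of proportion $\pi$ that satisfies a Poincar\'e inequality is encoded as a translate of the prior, up to a Wasserstein error of order $\sqrt{\log(1/\pi)}$, although its distance from the prior can be of order $\log(1/\pi)$. The translation is sparse, and no constant depends on a dimension. With $k$ latent units, $\mathcal{O}(\log k)$ labelled examples suffice to find it, and the resulting error is minimax optimal in order. For factors with exponential tails, this yields disentangled control under quasi-isometric mixing of any distortion. The main step is a transport inequality. Talagrand's quadratic inequality fails for laws with exponential tails, but we show that it holds for every log-concave product measure, up to a translation, whenever the other measure satisfies a Poincar\'e inequality.
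\end{abstract}

\section{Introduction}

Variational Autoencoders \cite{KW} and Wasserstein Autoencoders \cite{WAE} are valued for their codes as well as for their samples. A familiar use of the codes is \emph{latent arithmetic} \cite{Larsen,Radford}. One encodes some examples that share an attribute, compares their mean code with the overall mean, and adds the difference to other codes. The decoder then tends to produce data with that attribute. The training objective does not ask for this. It never sees the attribute, and both networks are nonlinear.

A WAE consists of an encoder $E$ and a decoder $D$. Its objective has two terms: the encoded input law $E_\#\mu$ should be close to a prior $\rho$, and $D$ should undo $E$. Chakrabarty and Das \cite{CD} treat these as concurrent statistical tasks, called \emph{latent space consistency} and \emph{regeneration}. They measure the first in total variation and model the decoder as a quasi-isometry. They raise the questions of which distributions such a model can regenerate, and of how regularization towards a factorial latent law is related to disentanglement.

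We study what the two tasks imply for the \emph{parts} of $\mu$. Let $\mu'$ be a subpopulation of proportion $e^{-Q}$. If the prior is Gaussian, Talagrand's inequality \cite{Tal} keeps the code of $\mu'$ within distance $\sqrt{2Q}$ of the prior. A Lipschitz decoder then cannot produce a subpopulation much farther than $\sqrt Q$ from the rest of the data. More distinctive subpopulations need a prior with heavier tails, such as the Laplace or logistic law, under which distances of order $Q$ become possible. We show that a well-connected subpopulation can use this additional room only through a translation along a few latent axes.

Our results are as follows.
\begin{itemize}
\item Let $\rho$ be a product of centred log-concave laws with variances at most $K^2$. Let $\nu$ have mean $m$ and Poincar\'e constant at most $K^2$. Then
\[
W_2\big(\nu,\rho(\cdot-m)\big)^2\le CK^2\,\KL(\nu\|\rho)
\]
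with a universal constant $C$ (Theorem \ref{T1}).

\item A WAE with Lipschitz networks regenerates every well-connected subpopulation from a sparse translate of its prior, with error $\mathcal{O}(\sqrt Q)$ beyond the reconstruction loss. Latent consistency need only be approximate (Theorem \ref{T2}).

\item The thresholded mean code of $\mathcal{O}(\log k)$ labelled examples achieves this error (Corollary \ref{C1}). In general, no procedure improves its order unless the number of examples is at least of order $k/Q$ (Proposition \ref{P1}).

\item Suppose the data are a quasi-isometric image of factors with exponential tails. Then any sufficiently large shift of one factor is carried out by adding a fixed vector to the code. The number of units it uses is bounded in terms of the distortion and the accuracy alone (Theorem \ref{T3}).
\end{itemize}

\section{Related Work}

The statistical theory of WAEs builds on the transport formulation of \cite{WAE} and on its $f$-divergence variant \cite{Husain}. The analysis of \cite{CD} was continued in \cite{CBD}, and Chakraborty and Bartlett \cite{CB} obtained rates governed by the intrinsic dimension of the data. These works bound errors for the input law as a whole. We take the two errors of a trained model as given and study their consequences. Linear structure in learned representations has been derived for word embeddings and language models from log-linear or softmax likelihoods \cite{Arora,Jiang}. We assume no linear structure in either network.

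Without restrictions on the maps, independent factors cannot be recovered from their mixture \cite{HP,Loc}. Positive results use, for example, auxiliary variables \cite{Khe}, local isometry \cite{Horan}, or analytic mixing of sources whose densities have kinks \cite{MH}. The closest results to Theorem \ref{T3} are those of Buchholz and Sch\"olkopf \cite{BS} and Nelson \emph{et al.} \cite{Nelson}. They recover the factors approximately, with bounds that are informative when the maps are close to isometries. Our conclusion is of a different kind, since it concerns large shifts and allows several units per factor. It holds at every distortion and uniformly in the dimension.

Talagrand \cite{Tal} proved the quadratic transport inequality for Gaussian measures. For products of exponential laws he proved an inequality whose cost is linear at large distances. Cordero-Erausquelin \cite{CE} treated log-concave reference measures under a condition of equal means, with a remainder cost that is also linear at large distances. Eldan \cite{Eldan} approximated measures of low gradient complexity by mixtures of Gaussian translates or of product measures.

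The closest precedent for our method is due to Fathi, Indrei and Ledoux \cite{FIL}; see also \cite{BN}. They improve the Gaussian logarithmic Sobolev and transport inequalities for a centred measure by applying its Poincar\'e inequality to the score along a diffusion. We borrow this idea. In our setting the reference measure may satisfy neither inequality, and its curvature has no positive lower bound. The new ingredient is Lemma \ref{Ldecay}, which shows that the score cannot persist where that curvature is small. The passage from Fisher information to distance follows Otto and Villani \cite{OV}, with the reversed heat flow used as in \cite{KM,Kwon}.

\section{Preliminaries}

\subsection{Notations}

The input space is $\R^d$ and the latent space is $\R^k$. We write $|\cdot|$ for the Euclidean norm, $\|u\|_0$ for the number of nonzero entries of $u$, and $e_i$ for the basis vectors. The letters $C,c$ denote positive universal constants that may change between occurrences.

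We use $W_2$ for the quadratic Wasserstein distance, $\KL$ and $\chi^2$ for the usual divergences, and $\|\alpha-\beta\|_{TV}=\sup_B|\alpha(B)-\beta(B)|$. For a law $\alpha$ on $\R^k$ and $Z\sim\alpha$, the \emph{translate} $\alpha^u$ is the law of $Z+u$. The \emph{smoothed} law is $\alpha_s=\alpha*\gamma_s$, where $\gamma_s=N(0,s\,\mathrm{Id})$. We use the same symbol for a smoothed law and its density.

\begin{definition}[Poincar\'e Constant]
$C_P(\alpha)$ is the least constant such that $\Var_\alpha f\le C_P(\alpha)\,\E_\alpha|\nabla f|^2$ for all smooth $f\in L^2(\alpha)$.
\end{definition}

A bound on $C_P$ is our meaning of \emph{well connected}. It excludes laws made of distant clusters, and it does not require a density.

\begin{definition}[Subpopulation]
A probability measure $\mu'$ is a subpopulation of $\mu$ of proportion $\pi\in(0,1]$ if $\pi\mu'\le\mu$.
\end{definition}

Examples are a component of a mixture and the law of the data given a label of probability $\pi$.

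\begin{definition}[Quasi-Isometric Embedding, as in \cite{CD}]
For $A\ge1$, a map $T$ is an $A$-quasi-isometric embedding if $|x-y|/A\le|T(x)-T(y)|\le A|x-y|$ for all $x,y$.
\end{definition}

\subsection{Poincar\'e and Transport Inequalities: A Brief Exposition}

We use the following known facts. For (F1) and (F2), see \cite{BGL}.

\begin{itemize}
\item[(F1)] An $A$-Lipschitz map multiplies $C_P$ by at most $A^2$. The constant of a product is the maximum of the constants. Also $C_P(\gamma_s)=s$ and $C_P(\alpha_s)\le C_P(\alpha)+s$. If $C_P(\alpha)\le K^2$ and $f$ is $1$-Lipschitz with mean zero, then $\E_\alpha e^{\theta f/K}\le e^{C\theta^2}$ for $|\theta|\le c$.

\item[(F2)] The Gaussian transport and logarithmic Sobolev inequalities give
\[
W_2(\alpha,\gamma_s)^2\le 2s\,\KL(\alpha\|\gamma_s)\le s^2\,\E_\alpha\big|\nabla\log(d\alpha/d\gamma_s)\big|^2 .
\]

\item[(F3)] $W_2(\alpha,\beta)^2\le4\,C_P(\alpha)\,\chi^2(\beta\|\alpha)$. This follows from the bound $W_2(\alpha,\beta)\le2\|\beta-\alpha\|_{\dot H^{-1}(\alpha)}$ of \cite{Peyre} and the Cauchy--Schwarz inequality. For singular laws, apply it to $\alpha_s,\beta_s$ and let $s\to0$.

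\item[(F4)] A centred log-concave density $p$ on $\R$ with variance $\sigma^2$ has $C_P\le12\sigma^2$ \cite{Bobkov} and $p(0)\ge1/(8\sigma)$ \cite[Lemma 5.5]{LV}. Its hazard rate $p(x)/\int_x^\infty p$ is nondecreasing. Gaussian smoothing preserves log-concavity.
\end{itemize}

Our running example is the Laplace law $\ell$ with density $e^{-2|z|}$. It has variance $1/2$ and Poincar\'e constant $1$, and
\begin{equation}\label{lap}
\ell^t\le e^{2|t|}\ell,\qquad \KL(\ell^t\|\ell)=2|t|+e^{-2|t|}-1\le2\min(|t|,t^2).
\end{equation}
Since $W_2(\ell^t,\ell)=|t|$, no inequality of the form $W_2^2\le C\,\KL$ holds for $\ell$.

\subsection{Problem Setup}

A probabilistic encoder $E$ sends $x$ to the law of $\varphi(x,\eta)$, where $\eta$ is an independent standard Gaussian vector. Deterministic encoders are included. The decoder is a map $D:\R^k\to\R^d$. For any input law $\alpha$, put
\[
\mathcal R(\alpha)=\Big(\E_{X\sim\alpha}\big|X-D(\varphi(X,\eta))\big|^2\Big)^{1/2}.
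\]
With quadratic cost, the constrained WAE problem is to minimize $\mathcal R(\mu)$ subject to a bound on an $f$-divergence between $E_\#\mu$ and $\rho$. We consider total variation, as in \cite{CD}, and also $\chi^2$. The pair $(E,D)$ is fixed throughout, and it does not matter how it was trained. Given another law $\mu'$, we look for a vector $u$ such that $E_\#\mu'\approx\rho^u$ and $D_\#\rho^u\approx\mu'$.

\section{Theoretical Analysis}

We first prove the transport inequality, which involves only the latent space. We then apply it to subpopulations, and finally to the factors that generate the data.

\begin{theorem}\label{T1}
Let $\rho$ be a product of $k$ centred log-concave densities on $\R$, each of variance at most $K^2$. Let $\nu$ be a law on $\R^k$ with mean $m$ and $C_P(\nu)\le K^2$. Then
\begin{equation}\label{main}
W_2(\nu,\rho^m)^2\le CK^2\,\KL(\nu\|\rho).
\end{equation}
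Moreover, for every $Q\ge0$ and every probability measure $\tilde\nu\le e^Q\rho$,
\begin{equation}\label{robust}
W_2(\nu,\rho^m)^2\le C\big(K^2Q+W_2(\nu,\tilde\nu)^2\big).
\end{equation}
\end{theorem}

The proof uses three lemmas, which are proved in the appendix. In all three, $\rho$ is a product of centred log-concave densities. The first says that entropy limits the number of large coordinates of the mean.

\begin{lemma}\label{Lmean}
If the marginals of $\rho$ have variance at most $2$ and $\alpha$ has mean $m$, then
\[
\sum_j\min(m_j^2,|m_j|)\le C\,\KL(\alpha\|\rho).
\]
\end{lemma}

Next we run the heat flow on both measures. For a law $\alpha$ with all moments finite and $s>0$, define
\[
U=-\log\rho_s,\qquad g=\nabla\log\frac{\alpha_s}{\rho_s},\qquad H_\alpha(s)=\KL(\alpha_s\|\rho_s),\qquad I_\alpha(s)=\E_{\alpha_s}|g|^2 .
\]
The next lemma collects known properties of this flow; compare \cite{OV,Kwon,Wib,CNW}.

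\begin{lemma}\label{Lflow}
\begin{enumerate}
\item[(i)] We have $0\preceq\nabla^2U\preceq s^{-1}\mathrm{Id}$, and
\[
H_\alpha'=-\tfrac12I_\alpha,\qquad I_\alpha'=-\E_{\alpha_s}\|\nabla g\|_{HS}^2-2\,\E_{\alpha_s}\langle g,\nabla^2U\,g\rangle .
\]
\item[(ii)] For $0\le a<b$, with $\alpha_0=\alpha$ and $\rho_0=\rho$,
\[
W_2(\alpha_a,\rho_a)\le W_2(\alpha_b,\rho_b)+\frac12\int_a^b\sqrt{I_\alpha(s)}\,ds .
\]
\item[(iii)] If $\alpha$ is centred, then $W_2(\alpha_s,\rho_s)\to0$ as $s\to\infty$.
\end{enumerate}
\end{lemma}

To let $b\to\infty$ in (ii), we need $I_\alpha$ to decay faster than $s^{-2}$. The Poincar\'e inequality, applied to the first term of $I'_\alpha$, gives at best $s^{-1}$. The second term has no useful pointwise bound, because $\nabla^2U$ tends to zero in exponential tails. The following lemma combines the two terms one coordinate at a time.

\begin{lemma}\label{Ldecay}
There is a universal $s_*\ge1$ with the following property. If the marginals of $\rho$ have variance at most $1$, and $\alpha$ is centred with $C_P(\alpha)\le1$, then
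\[
I_\alpha'(s)\le-\frac{5}{2s}\,I_\alpha(s)\qquad\text{for all }s\ge s_*.
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{T1}]
By scaling, take $K=1$. For \eqref{main}, assume that the right side is finite, and set $\tilde\nu=\nu$ and $M=\KL(\nu\|\rho)$. For \eqref{robust}, set $M=Q+W_2(\nu,\tilde\nu)^2$. In both cases $\nu$ and $\tilde\nu$ have all moments finite, and
\begin{equation}\label{three}
\KL(\tilde\nu\|\rho)\le M,\qquad W_2(\nu,\tilde\nu)^2\le M,\qquad H_\nu(1)\le M .
\end{equation}
In the first case the last bound is data processing. In the second, $\tilde\nu_1\le e^Q\rho_1$ and the joint convexity of $\KL$ give
\[
H_\nu(1)\le Q+\KL(\nu_1\|\tilde\nu_1)\le Q+\tfrac12W_2(\nu,\tilde\nu)^2.
\]
We show that \eqref{three} implies $W_2(\nu,\rho^m)^2\le CM$.

\emph{Step 1: coordinates with a large mean.} Let $J=\{j:|m_j|>1\}$. Lemma \ref{Lmean}, applied to $\nu_1$ and $\rho_1$, gives
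\[
|J|+\sum_{j\notin J}m_j^2\le CM .
\]
Under any coupling of $\nu$ and $\rho^m$, each coordinate contributes at most $4$ to the quadratic cost, since the two means agree and both variances are at most $1$. Any coupling of the marginals on $J^c$ extends to a coupling of the full laws. It therefore suffices to treat these marginals. They inherit \eqref{three} and the Poincar\'e inequality. So we may assume that $|m|^2\le CM$, and it remains to prove $W_2(\nu,\rho)\le C\sqrt M$.

\emph{Step 2: large times.} By Lemma \ref{Lflow}(i), $\int_1^\infty I_\nu\le2M$. Hence $I_\nu(s_0)\le2M$ for some $s_0\in[s_*,2s_*]$. Let $\alpha=\nu^{-m}$, which is centred. Since $\nabla U$ is $s^{-1}$-Lipschitz,
\[
\sqrt{I_\alpha(s_0)}=\big\|\nabla\log\nu_{s_0}+\nabla U(\cdot-m)\big\|_{L^2(\nu_{s_0})}\le\sqrt{I_\nu(s_0)}+\frac{|m|}{s_0}\le C\sqrt M .
\]
Lemma \ref{Ldecay} gives $I_\alpha(s)\le I_\alpha(s_0)(s_0/s)^{5/2}$ for $s\ge s_0$. By Lemma \ref{Lflow}(ii) and (iii),
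\[
W_2(\nu_{s_0},\rho_{s_0})\le|m|+\frac12\int_{s_0}^\infty\sqrt{I_\alpha}\le|m|+2s_0\sqrt{I_\alpha(s_0)}\le C\sqrt M .
\]

\emph{Step 3: small times.} Lemma \ref{Lflow}(i) and data processing give $\int_0^\infty I_{\tilde\nu}\le2M$. By Lemma \ref{Lflow}(ii) and the Cauchy--Schwarz inequality,
\[
W_2(\tilde\nu,\rho)\le W_2(\tilde\nu_{s_0},\rho_{s_0})+\sqrt{s_0M/2}.
\]
Smoothing does not increase $W_2$. Therefore
\[
W_2(\nu,\rho)\le2W_2(\nu,\tilde\nu)+W_2(\nu_{s_0},\rho_{s_0})+\sqrt{s_0M/2}\le C\sqrt M.\qedhere
\]
\end{proof}

\begin{remark}
Inequality \eqref{robust} characterizes the subpopulations of $\rho$ that are close to translates. Enlarge $K$ so that $C_P(\rho)\le K^2$, and let $\tilde\nu\le e^Q\rho$. Then
\[
\inf_{C_P(\nu)\le K^2}W_2(\tilde\nu,\nu)\;\le\;\inf_uW_2(\tilde\nu,\rho^u)\;\le\;C\inf_{C_P(\nu)\le K^2}W_2(\tilde\nu,\nu)+CK\sqrt Q .
\]
At resolution $K\sqrt Q$, being close to a translate is thus equivalent to being close to some well-connected law.
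\end{remark}

We now return to the autoencoder.

\begin{assumption}\label{A1}
The prior $\rho$ is a product of $k$ centred log-concave densities, each of variance at most $1$.
\end{assumption}

After scaling, this covers the Gaussian, uniform, Laplace and logistic priors, as well as their truncations to intervals. The coordinates may have different laws.

\begin{assumption}\label{A2}
The encoder map $\varphi$ is $A$-Lipschitz in $(x,\eta)$, where $A\ge1$. The decoder $D$ is $B$-Lipschitz.
\end{assumption}

Neither map has to be injective or smooth, and $k$ may be smaller or larger than $d$.

\begin{assumption}\label{A3}
The target law $\mu'$ satisfies $C_P(\mu')\le b^2$ for some $b\ge1$, and one of the following holds.
\begin{enumerate}
\item[(a)] $\mu'$ is a subpopulation of $\mu$ of proportion $\pi$, and $\|E_\#\mu-\rho\|_{TV}\le\pi/2$. We then put $Q=1+\log(1/\pi)$.
\item[(b)] The number $Q=1+2\,\KL(\mu'\|\mu)+\log\big(1+\chi^2(E_\#\mu\|\rho)\big)$ is finite.
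\end{enumerate}
\end{assumption}

A margin comparable to $\pi$ is natural in (a), since a total variation error of $\pi$ is enough to misplace the entire subpopulation. In (b) the latent error need not be small.

\begin{theorem}\label{T2}
Let Assumptions \ref{A1}--\ref{A3} hold, and put $K=Ab$. Let $m$ be the mean of $E_\#\mu'$, and let $\hat m$ be any vector with $\|\hat m-m\|_\infty\le K$. Define
\begin{equation}\label{thr}
u_j=\hat m_j\,\mathbf 1\{|\hat m_j|>3K\}.
\end{equation}
Then $\|u\|_1\le CQ$ and $\|u\|_0\le CQ/K$, and
\begin{equation}\label{regen}
W_2(E_\#\mu',\rho^u)\le CK\sqrt Q,\qquad W_2(\mu',D_\#\rho^u)\le\mathcal R(\mu')+CBK\sqrt Q .
\end{equation}
In case (a), moreover, $\mathcal R(\mu')\le\mathcal R(\mu)/\sqrt\pi$.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{T2}]
Let $\nu=E_\#\mu'$. By (F1), $C_P(\nu)\le K^2$.

In case (a) we have $\nu\le E_\#\mu/\pi$. The positive part of $\nu-\rho/\pi$ therefore has mass at most $1/2$, so $\nu\wedge(\rho/\pi)$ has mass at least $1/2$. Let $\tilde\nu$ be its normalization. Then $\tilde\nu\le(2/\pi)\rho\le e^Q\rho$. Also $\tilde\nu\le2\nu$, which gives $\chi^2(\tilde\nu\|\nu)\le1$. By (F3), $W_2(\nu,\tilde\nu)\le2K$. The covariance of $\nu$ is at most $K^2\mathrm{Id}$, so the Cauchy--Schwarz inequality shows that the mean $\tilde m$ of $\tilde\nu$ satisfies $|\tilde m-m|\le K$.

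In case (b), take $\tilde\nu=\nu$ and $\tilde m=m$, and write $w=dE_\#\mu/d\rho$. The variational formula for entropy and data processing give
\[
\KL(\nu\|\rho)=\KL(\nu\|E_\#\mu)+\E_\nu\log w\le2\,\KL(\nu\|E_\#\mu)+\log\int w^2\,d\rho\le Q .
\]

In both cases, Theorem \ref{T1} and Lemma \ref{Lmean} yield
\begin{equation}\label{both}
W_2(\nu,\rho^m)\le CK\sqrt Q,\qquad\sum_j\min(\tilde m_j^2,|\tilde m_j|)\le CQ .
\end{equation}
Note that $\|\hat m-\tilde m\|_\infty\le2K$. If $u_j\ne0$, then $|\tilde m_j|\ge|u_j|/3>K\ge1$. This proves the bounds on $\|u\|_1$ and $\|u\|_0$. If $u_j=0$, then $|\tilde m_j|\le5K$, so that $\tilde m_j^2\le5K\min(\tilde m_j^2,|\tilde m_j|)$. Hence
\[
|u-\tilde m|^2\le4K^2\|u\|_0+CKQ\le CKQ .
\]
Since $K,Q\ge1$, we obtain $|u-m|\le CK\sqrt Q$, and the first bound in \eqref{regen} follows. The second follows from $W_2(\mu',D_\#\nu)\le\mathcal R(\mu')$ and the Lipschitz property of $D$. The final claim is immediate from $\pi\mu'\le\mu$.
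\end{proof}

In practice $\mu'$ is known only through a few labelled examples.

\begin{corollary}\label{C1}
Let $\hat m$ be the average code of $N$ fresh independent samples from $\mu'$, and define $u$ by \eqref{thr}. If $N\ge C\log(2k/\delta)$, the conclusions of Theorem \ref{T2} hold with probability at least $1-\delta$. If $N\ge C\log(2k)$, both bounds in \eqref{regen} hold in root mean square.
\end{corollary}

The next proposition shows that the rate, the logarithmic sample size and a hypothesis of connectedness are all needed, even for the simplest exact autoencoder.

\begin{proposition}\label{P1}
Let $\mu=\rho=\ell^{\otimes k}$, and let both networks be the identity. For $q\ge1$, let $\mathcal S_q$ be the class of laws $\mu'$ with $C_P(\mu')\le1$ and $\KL(\mu'\|\mu)\le q$. Put
\[
\mathfrak M_N=\inf_{\hat\mu}\sup_{\mu'\in\mathcal S_q}\E\,W_2(\hat\mu,\mu')^2,
\]
where the infimum is over all estimators based on $N$ samples from $\mu'$.
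\begin{enumerate}
\item[(i)] If $C\log(2k)\le N\le k/(8q)$, then $q/8\le\mathfrak M_N\le Cq$.
\item[(ii)] If $Nq+\log2\le\frac12\log k$, then $\mathfrak M_N\ge q^2/16$.
\item[(iii)] For each $n\le k$, some subpopulation of proportion $2^{-n}$ with $C_P\le1$ is at distance at least $\sqrt{n/8}$ from every translate of $\rho$.
\item[(iv)] For each $t\ge1$ and all large $k$, some law $\nu$ with covariance at most $\mathrm{Id}$ and $\KL(\nu\|\rho)\le2t+1$ is at distance at least $t-\frac12$ from every translate of $\rho$. So a covariance bound cannot replace the Poincar\'e inequality in Theorem \ref{T1}.
\end{enumerate}
\end{proposition}

We turn to disentanglement. Here the data are generated by hidden factors, and we wish to change one of them.

\begin{assumption}\label{A4}
The input is $X=T(S)$, where $T:\R^r\to\R^d$ is an $A$-quasi-isometric embedding. The law of $S$ has Poincar\'e constant at most $1$, and a positive density whose logarithm is $2$-Lipschitz in each coordinate.
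\end{assumption}

Independent factors with law $\ell$ satisfy this assumption, but independence is not required. By Kirszbraun's theorem, $T^{-1}$ extends to an $A$-Lipschitz map $h:\R^d\to\R^r$. We use $h$ to read off the factors of a decoded point. Let $\mu_{i,t}$ be the law of $T(S+te_i)$.

\begin{theorem}\label{T3}
Let Assumptions \ref{A1}, \ref{A2} and \ref{A4} hold with $B=A$. Suppose that $\mathcal R(\mu)=0$ and $\chi^2(E_\#\mu\|\rho)\le1$, and let $0<\epsilon<1$. For every factor $i$ and every $|t|\ge CA^8/\epsilon^2$, there is a vector $u$ with $\|u\|_0\le CA^4/\epsilon^2$ such that
\begin{align}
W_2(\mu_{i,t},D_\#\rho^u)&\le\epsilon\,W_2(\mu_{i,t},\mu),\label{law}\\
\E\,\big\|h\big(D(\varphi(X,\eta)+u)\big)-(S+te_i)\big\|_\infty&\le\epsilon|t| .\label{indiv}
\end{align}
\end{theorem}

Inequality \eqref{indiv} concerns individual inputs. Adding the same sparse vector to the code of a typical input moves its $i$-th factor by about $t$. All its other factors, however many there are, move by only a small fraction of $t$.

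\begin{proof}[Proof of Theorem \ref{T3}]
We have $C_P(\mu_{i,t})\le A^2$ and $\mu_{i,t}\le e^{2|t|}\mu$. In particular, $\mathcal R(\mu_{i,t})=0$. Theorem \ref{T2} applies in case (b), with $K=A^2$, $Q\le6|t|$ and $\hat m=m$. It gives a vector $u^\circ$ with
\[
\|u^\circ\|_1\le C|t|,\qquad W_2(\mu_{i,t},D_\#\rho^{u^\circ})\le CA^3\sqrt{|t|}.
\]
Let $u$ keep the $n$ entries of $u^\circ$ that are largest in absolute value. Each discarded entry is at most $\|u^\circ\|_1/n$ in absolute value, so $|u-u^\circ|\le C|t|/\sqrt n$. Take $n=\lceil CA^4/\epsilon^2\rceil$. With sufficiently large constants in this choice and in the bound on $|t|$,
\begin{equation}\label{half}
W_2(\mu_{i,t},D_\#\rho^u)\le CA^3\sqrt{|t|}+\frac{CA|t|}{\sqrt n}\le\frac{\epsilon|t|}{2A}.
\end{equation}
Comparing the means of $h$ gives $W_2(\mu_{i,t},\mu)\ge|t|/A$. This proves \eqref{law}.

Let $Y=\varphi(T(S),\eta)$ and $\Delta=h(D(Y+u))-h(D(Y))$. Since $h(D(Y))=S$ almost surely, the left side of \eqref{indiv} equals $\E\|\Delta-te_i\|_\infty$. Theorem \ref{T2}, applied with $\mu'=\mu$ and $Q\le2$, gives $W_2(E_\#\mu,\rho)\le CA^2$. Together with \eqref{half}, this yields
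\[
|\E\Delta-te_i|\le A^2\,W_2(E_\#\mu,\rho)+A\,W_2(D_\#\rho^u,\mu_{i,t})\le CA^4+\epsilon|t|/2 .
\]

It remains to control $\bar\Delta=\Delta-\E\Delta$. The pair $(S,\eta)$ has Poincar\'e constant at most $1$, and $\Delta$ is a $\Lambda$-Lipschitz function of it, with $\Lambda=2A^4$. For each coordinate $l$,
\[
\E\bar\Delta_l^4=\Var(\bar\Delta_l^2)+(\E\bar\Delta_l^2)^2\le5\Lambda^2\,\E\bar\Delta_l^2 .
\]
We sum over $l$ and use $|\Delta|\le A^2|u|\le CA^2|t|$ to obtain
\[
\E\|\bar\Delta\|_\infty\le\big(5\Lambda^2\,\E|\Delta|^2\big)^{1/4}\le CA^3\sqrt{|t|}.
\]
Finally, $CA^4+CA^3\sqrt{|t|}\le\epsilon|t|/2$ in the stated range of $t$. This proves \eqref{indiv}.
\end{proof}

\begin{remark}
For a Gaussian prior, \eqref{main} already follows from Talagrand's inequality. The new content concerns priors with heavier tails. Likewise, Theorem \ref{T2} is informative when $\mu'$ is much farther than $BK\sqrt Q$ from $\mu$, as it is in Theorem \ref{T3}. We make no claim about small shifts of a factor, and we have not optimized the powers of $A$.
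\end{remark}

\section{Conclusion}

Latent space consistency constrains how the parts of a population are encoded. With a factorial log-concave prior and a Lipschitz encoder, each well-connected subpopulation is encoded as a sparse translate of the prior, up to an error of the size that a Gaussian prior would allow. An unconditionally trained WAE is therefore also a conditional generator, and a thresholded mean code is an order-optimal way to use it when labelled examples are few. For factors with exponential tails, the same mechanism gives sparse control of large shifts at any fixed distortion.

\section{Future Work}

We do not know whether \eqref{main} holds for every log-concave $\rho$ with $C_P(\rho)\le K^2$. Lemma \ref{Ldecay} uses the product structure to separate the directions of small curvature. Product priors that are not log-concave also need a new argument, since Lemma \ref{Lflow}(ii) relies on convexity.

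The factor $K^2$ in \eqref{main} is forced by scaling when the variances of the prior may be as large as $K^2$. When they are fixed, a dilated Laplace law shows that a factor of order $K$ is necessary. Closing this gap could lower the threshold in Theorem \ref{T3}.

\appendix
\section{Appendix}

\begin{proof}[Proof of Lemma \ref{Lmean}]
By (F1), (F4) and independence, $\log\E_\rho e^{\langle\theta,Z\rangle}\le C|\theta|^2$ whenever $\|\theta\|_\infty\le c$. The variational formula for entropy gives
\[
\langle\theta,m\rangle\le\KL(\alpha\|\rho)+C|\theta|^2.
\]
Let $\Sigma$ be the sum in the lemma, and take $\theta_j=c_1\operatorname{sign}(m_j)\min(|m_j|,1)$. Then $\langle\theta,m\rangle=c_1\Sigma$ and $|\theta|^2\le c_1^2\Sigma$. A small universal $c_1$ proves the claim.
\end{proof}

\begin{proof}[Proof of Lemma \ref{Lflow}]
Let $G$ be an independent standard Gaussian vector. For $Z\sim\rho$, write $\E[\,\cdot\mid w]$ for conditioning on $Z+\sqrt sG=w$. Differentiating the Gaussian kernel gives
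\begin{equation}\label{hess}
\nabla^2U(w)=s^{-1}\mathrm{Id}-s^{-2}\operatorname{Cov}(Z\mid w).
\end{equation}
This proves the upper bound in (i). The lower bound is the log-concavity of $\rho_s$. The Gaussian weight decreases with $|Z-w|$, so Chebyshev's association inequality gives
\begin{equation}\label{assoc}
\E\big[|Z-w|^n\mid w\big]\le\E|Z-w|^n\qquad(n\ge1).
\end{equation}

We first check integrability. By \eqref{assoc}, all derivatives of $U$ grow at most polynomially. For $X\sim\alpha$, the derivatives of $\log\alpha_s$ are polynomials in $s^{-1/2}$ and in the conditional moments of $G$ given $X+\sqrt sG$. By Jensen's inequality they have moments of all orders under $\alpha_s$. The functions $|\log\alpha_s|$ and $|U|$ grow at most quadratically. All these bounds are locally uniform in $s>0$. The computations below are therefore justified by inserting a spatial cutoff, integrating in $s$, and removing the cutoff.

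(i) Put $f=\log(\alpha_s/\rho_s)$, so that $g=\nabla f$ and $\nabla\log\alpha_s=g-\nabla U$. Both densities solve $\partial_s=\frac12\Delta$, where $\Delta$ now denotes the Laplacian. Hence
\[
\partial_sf=\tfrac12\Delta f+\tfrac12|g|^2-\langle g,\nabla U\rangle .
\]
Taking expectations under $\alpha_s$ and integrating by parts,
\[
H_\alpha'=\E\big[\partial_sf+\tfrac12\Delta f\big]=\E\big[-\langle g,g-\nabla U\rangle+\tfrac12|g|^2-\langle g,\nabla U\rangle\big]=-\tfrac12I_\alpha .
\]
Next, the identity $\langle g,\nabla\Delta f\rangle=\frac12\Delta|g|^2-\|\nabla g\|_{HS}^2$ gives
\[
\partial_s|g|^2=\tfrac12\Delta|g|^2-\|\nabla g\|_{HS}^2+\big\langle\nabla\log\alpha_s,\nabla|g|^2\big\rangle-2\langle g,\nabla^2U\,g\rangle .
\]
We have $I_\alpha'=\E[\partial_s|g|^2+\frac12\Delta|g|^2]$ and $\E\langle\nabla\log\alpha_s,\nabla|g|^2\rangle=-\E\,\Delta|g|^2$. The Laplacian terms cancel, and the formula follows.

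(ii) Let $a>0$. The curves $\alpha_s$ and $\rho_s$ solve continuity equations with velocities $\frac12(\nabla U-g)$ and $\frac12\nabla U$. These fields are smooth and integrable along the curves. By \cite[Proposition 8.1.8]{AGS}, their flows exist almost surely on $[a,b]$ and transport the measures. Start from an optimal coupling $(Y_b,Z_b)$ and run both flows backwards, so that $Y_s\sim\alpha_s$ and $Z_s\sim\rho_s$. Since $\nabla U$ is monotone,
\[
\frac{d}{ds}|Y_s-Z_s|\ge-\tfrac12|g(Y_s)|\qquad\text{for almost every }s.
\]
Integrate over $[a,b]$ and apply Minkowski's inequality. The case $a=0$ follows by continuity in $W_2$.

(iii) Let $W=X+\sqrt sG$. Since $\nabla\log(\alpha_s/\gamma_s)(W)=\E[X\mid W]/s$, (F2) gives
\[
W_2(\alpha_s,\gamma_s)^2\le\E\big|\E[X\mid W]\big|^2 .
\]
As $s\to\infty$, the law of $(X,W/\sqrt s)$ converges in total variation to $\alpha\otimes\gamma_1$. Thus $\E[\psi(X)\mid W]\to\E\psi(X)$ in $L^2$ for bounded $\psi$. By $L^2$ approximation, this also holds for $\psi(X)=X$. So the right side tends to $0$. The same argument applies to $\rho$, and the triangle inequality finishes the proof.
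\end{proof}

\begin{proof}[Proof of Lemma \ref{Ldecay}]
Since $\rho$ is a product, $U(w)=\sum_jU_j(w_j)$. Let $W=X+\sqrt sG$ with $X\sim\alpha$. Fix $j$, and put
\[
\xi=g_j(W),\qquad\mathcal N=\E\xi^2,\qquad\mathcal D=s\,\E|\nabla g_j(W)|^2 .
\]
By Lemma \ref{Lflow}(i) and summation over $j$, it suffices to show that, for $s$ above a universal constant,
\begin{equation}\label{goal}
\mathcal D+2\,\E\big[sU_j''(W_j)\,\xi^2\big]\ge\tfrac52\,\mathcal N .
\end{equation}
Let $p$ be the $j$-th marginal density of $\rho$, and let $p_s=e^{-U_j}$ be its smoothing. In this proof $Z\sim p$, and we use \eqref{hess} and \eqref{assoc} in dimension one.

\emph{Step 1: $\xi$ is nearly centred.} Let $\kappa(x)=\int_x^\infty yp(y)\,dy$, which is nonnegative, and let $\bar F(x)=\int_x^\infty p$. By (F4), $\bar F\le8p$ on $[0,\infty)$. For $x\ge0$ we get
\[
\kappa(x)=x\bar F(x)+\int_x^\infty\bar F\le(8x+64)\,p(x).
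\]
Since $p$ is centred, reflection gives $\kappa(x)\le(8|x|+64)\,p(x)$ on all of $\R$.

Define $\tau=s+(\kappa*\gamma_s)/p_s$. This is the Stein kernel of $p_s$:
\[
(\tau p_s)'(w)=\int\big(-(w-x)-x\big)\,p(x)\,\gamma_s(w-x)\,dx=-w\,p_s(w).
\]
Equivalently, $\tau U_j'-\tau'=w$. By \eqref{assoc}, $\E[|Z|\mid w]\le2|w|+1$, and so
\[
0\le\tau(w)-s\le72+16|w| .
\]
Since $g_j=\partial_j\log\alpha_s+U_j'$, integration by parts gives
\[
\E[\tau(W_j)\,\xi]=\E\big[(\tau U_j'-\tau')(W_j)\big]=\E W_j=0 .
\]
We have $\E W_j^2\le1+s$. Hence, for $s\ge1$,
\[
s\,|\E\xi|=\big|\E[(\tau(W_j)-s)\,\xi]\big|\le100\sqrt{s\,\mathcal N}.
\]
Now $C_P(\alpha_s)\le1+s$, so $\mathcal N\le(1+1/s)\,\mathcal D+10^4\mathcal N/s$. For large $s$ this gives
\begin{equation}\label{gap}
\mathcal D\ge0.9\,\mathcal N .
\end{equation}

\emph{Step 2: the curvature is almost Gaussian on a central interval.} Let $|w|\le21\sqrt s$ and $\theta=w/s$. The conditional density of $Z$ is proportional to $p(z)e^{\theta z-z^2/(2s)}$. By Jensen's inequality, its normalizing constant is at least $e^{-1/(2s)}$. Since $|\theta|\le21/\sqrt s$, (F1) and (F4) give
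\[
\Var(Z\mid w)\le e^{1/(2s)}\,\E[Z^2e^{\theta Z}]\le C
\]
for large $s$. By \eqref{hess}, after increasing $s$ further,
\begin{equation}\label{curv}
sU_j''(w)\ge0.99\qquad\text{for }|w|\le21\sqrt s .
\end{equation}

\emph{Step 3: weight outside that interval forces a large gradient.} If $|W_j|>21\sqrt s$, then $|G_j|>20$ or $|X_j|>\sqrt s$. For the first event, Gaussian integration by parts gives
\[
\E[\xi^2G_j^2]=\mathcal N+2\sqrt s\,\E\big[G_j\,\xi\,\partial_jg_j(W)\big]\le\mathcal N+\tfrac12\E[\xi^2G_j^2]+2\mathcal D .
\]
Thus $\E[\xi^2G_j^2]\le2\mathcal N+4\mathcal D$, and
\[
\E\big[\xi^2\mathbf 1\{|G_j|>20\}\big]\le\frac{\mathcal N+\mathcal D}{100}.
\]
For the second event, put $\bar\xi=\E[\xi\mid G]$. The Poincar\'e inequality for $X$, applied with $G$ fixed, gives $\E(\xi-\bar\xi)^2\le\mathcal D/s$. The variable $\bar\xi$ is independent of $X$, and $\mathbb P(|X_j|>\sqrt s)\le1/s$. Therefore
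\[
\E\big[\xi^2\mathbf 1\{|X_j|>\sqrt s\}\big]\le2\,\E(\xi-\bar\xi)^2+\frac2s\,\E\bar\xi^2\le\frac{2(\mathcal N+\mathcal D)}{s}.
\]
For $s\ge200$, the two estimates give
\begin{equation}\label{tail}
\E\big[\xi^2\mathbf 1\{|W_j|>21\sqrt s\}\big]\le\frac{\mathcal N+\mathcal D}{50}.
\end{equation}

\emph{Step 4: conclusion.} Recall that $U_j''\ge0$ everywhere. By \eqref{curv}, \eqref{tail} and \eqref{gap}, the left side of \eqref{goal} is at least
\[
\mathcal D+1.98\Big(\mathcal N-\frac{\mathcal N+\mathcal D}{50}\Big)\ge0.96\,\mathcal D+1.94\,\mathcal N\ge2.8\,\mathcal N .
\]
Every lower bound imposed on $s$ was universal, so the lemma follows.
\end{proof}

\begin{proof}[Proof of Corollary \ref{C1}]
The codes are independent with law $E_\#\mu'$, whose Poincar\'e constant is at most $K^2$. By (F1), Chernoff's bound and a union bound,
\[
\mathbb P\big(\|\hat m-m\|_\infty>K\big)\le2ke^{-cN}.
\]
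This proves the first claim. For the second, take $\delta=(2k)^{-2}$. By \eqref{both} and \eqref{thr}, we always have
\[
W_2(E_\#\mu',\rho^u)\le CK\sqrt Q+3K\sqrt k+|\hat m-m| .
\]
Moreover, $\E|\hat m-m|^4\le CK^4k^2$ by (F1). By the Cauchy--Schwarz inequality, the exceptional event contributes at most $CK^2Q$ to the mean square. The bound for the decoded law follows as in Theorem \ref{T2}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P1}]
(i) The upper bound is Corollary \ref{C1} in case (b). For the lower bound we use Assouad's argument. Let $\theta^2=q/(2k)$, and draw $\omega$ uniformly from $\{\pm1\}^k$. By \eqref{lap}, $\rho^{\theta\omega}\in\mathcal S_q$. If $\omega$ and $\omega'$ differ in one sign, the laws of the two samples have divergence at most $8N\theta^2\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Any guess of $\omega_j$ is therefore wrong with probability at least $1/4$. Guess $\omega_j$ by the sign of the $j$-th coordinate of the mean of $\hat\mu$. Since $W_2$ dominates the distance between means, the average risk is at least $k\theta^2/4=q/8$.

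(ii) Put $t=q/2$. The $k$ laws $\rho^{te_j}$ belong to $\mathcal S_q$ and are at mutual distance $\sqrt2\,t$. For uniform $j$, the mutual information between $j$ and the sample is at most $Nq$. By Fano's inequality, any estimator has error at least $t/\sqrt2$ with probability at least $1/2$. The risk is thus at least $t^2/4=q^2/16$.

(iii) Multiply the first $n$ coordinates of $Z\sim\rho$ by $1/2$. The resulting law is at most $2^n\rho$ and has $C_P\le1$. Under any coupling with a translate of $\rho$, each of these coordinates costs at least the squared difference of the standard deviations, which is $1/8$.

(iv) Put $a=t+\frac12\log k$, and let $\nu$ be the uniform mixture of the $2k$ laws $\rho^{\pm ae_j}$. It is centred, with covariance $(\frac12+a^2/k)\,\mathrm{Id}$, which is at most $\mathrm{Id}$ for large $k$. Under $\rho$, the density ratios of the components have mean $1$ and are bounded by $e^{2a}$. They are independent for different $j$. Hence
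\[
\KL(\nu\|\rho)\le\log\E_\rho(d\nu/d\rho)^2\le\log(1+e^{2a}/k)\le2t+1 .
\]
On the other hand, $\E_\nu\|z\|_\infty\ge a$, while $\E_\rho\|z\|_\infty=\frac12\sum_{j\le k}j^{-1}\le\frac12(1+\log k)$. Since $\|\cdot\|_\infty$ is $1$-Lipschitz, $W_2(\nu,\rho)\ge t-\frac12$. Both laws are centred, so $W_2(\nu,\rho^u)^2=W_2(\nu,\rho)^2+|u|^2$ for every $u$.
\end{proof}

\end{document}
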